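# The Algebraic Degree of an Unattained Infimum: Exact Values in Two Variables and Bounds in Every Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f\in\mathbb Q[X_1,\dots,X_n]$ have degree at most $d$, with $n\ge2$ and $d\ge4$ even, and suppose that its infimum on $\mathbb R^n$ is finite but not attained. The method of Guo, Safey El Din and Zhi locates this infimum in a finite set of degree at most $(d-1)^{n-1}$. We study how far that bound can be lowered.

For $n=2$ we determine all the algebraic degrees that the infimum can have. They are the products $ab$ of positive integers with $(a+1)b^+\le d$, where $b^+$ is the least even integer greater than $b$. The largest is at most $(\sqrt d-1)^2$, with equality when $d$ is a square. For every $n\ge2$, the largest algebraic degree lies between $(1-9d^{-1+1/n})(d-1)^{n-1}$ and $(d-1)^n/(d+2)$. Hence the best possible relative saving has order $d^{-1/2}$ when $n=2$, and order $d^{-1}$ when $n\ge\log_2d$.

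**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization; I.1.2 [Symbolic and Algebraic Manipulation]: Algorithms

**General Terms:** Theory

**Keywords:** Global optimization, unattained infimum, algebraic degree, asymptotic critical values, Puiseux series

## 1. INTRODUCTION

For $f\in\mathbb Q[X_1,\dots,X_n]$, put

$$f^*:=\inf\{f(x)\mid x\in\mathbb R^n\}.\tag{1}$$

When $f^*$ is finite, it is an algebraic number. Its *algebraic degree* $[\mathbb Q(f^*):\mathbb Q]$ is a lower bound on the size of any finite set defined over $\mathbb Q$ that contains $f^*$. It therefore limits every method that solves (1) by computing such a set. If $f$ has a minimizer, then $f^*$ is a critical value. Nie and Ranestad [13] computed the algebraic degree of generic problems of this kind, which is $(d-1)^n$ in degree $d$ without constraints.

The polynomial $(1-XY)^2+Y^2$ has infimum $0$ and no minimizer. In such cases $f^*$ is an *asymptotic critical value*: a limit of $f(x)$ along a sequence with $\|x\|\to\infty$ and $\|x\|\,\|\nabla f(x)\|\to0$. Guo, Safey El Din and Zhi [5] treat these cases with sums of squares on the set

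$$\frac{\partial f}{\partial X_1}=\dots=\frac{\partial f}{\partial X_{n-1}}=0,$$

taken in generic rational coordinates. Their argument places $f^*$ in the set of non-properness of $f$ on a curve defined over $\mathbb Q$. That set has degree at most $(d-1)^{n-1}$ [5, Theorems 2.4 and 2.7, Remark 2.5]. The following quantities measure how much smaller any replacement for it could be.

**DEFINITION 1.1.** *Let $n\ge2$, and let $d\ge4$ be even. We denote by $\alpha_n(d)$ the largest algebraic degree of $f^*$ among the $f\in\mathbb Q[X_1,\dots,X_n]$ of degree at most $d$ whose infimum is finite and not attained. We set*

$$\varepsilon_n(d):=1-\frac{\alpha_n(d)}{(d-1)^{n-1}}.$$

A nonconstant polynomial that is bounded below has even degree, so nothing is lost by taking $d$ even.

Earlier work bounds the total number of exceptional values at infinity. Estimates with leading term $d^{n-1}$ are due to Jelonek and Kurdyka [8] and Jelonek and Tibăr [10], and in the real setting to Dias and Tibăr [4]. Berthomieu, Ferguson and Safey El Din [2] give degree bounds for polynomial maps. They also report that the original argument connecting these values to polar varieties is incomplete. Our proofs do not use that connection. In two variables, Gwoździewicz and Płoski obtained the following bound.

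**THEOREM 1.2.** *([6]; see also [9].) A polynomial $f\in\mathbb C[X,Y]$ of degree $d$ with finitely many critical points has at most $\max\{1,d-3\}$ critical values at infinity.*

These estimates do not use the fact that the conjugates of $f^*$ form a single Galois orbit. In this paper we use it to solve the two-variable problem completely. Write $b^+$ for the least even integer greater than $b$. We prove that the least degree of a polynomial in $\mathbb Q[X,Y]$ with a finite unattained infimum of algebraic degree $N$ is

$$\min_{ab=N}\ (a+1)\,b^+\tag{2}$$

(Theorem 3.5). No assumption is made on the critical points. It follows that $\alpha_2(d)\le(\sqrt d-1)^2$, with equality for even squares. The set of possible algebraic degrees can have gaps: for $d=16$, degree $9$ occurs and degree $8$ does not.

For all $n\ge2$ and even $d\ge4$ we prove

$$\frac3{d+2}\ \le\ \varepsilon_n(d)\ \le\ \min\Big\{\frac23,\ 9\,d^{-1+1/n}\Big\}\tag{3}$$

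(Theorem 5.4). So the bound $(d-1)^{n-1}$ on the algebraic degree can always be lowered, but only by a fraction that tends to zero as $d\to\infty$, uniformly in $n$. This fraction has order $d^{-1/2}$ for $n=2$, is of smaller order for $n\ge3$, and has order $d^{-1}$ for $n\ge\log_2d$. We do not determine its exact order for fixed $n\ge3$.

Several tools come from earlier work. Grouping Puiseux roots into discs goes back to Kuo and Lu [11]. The univariate polynomials attached to our discs correspond to the restrictions of $f$ to lines at infinity used in [9]. Lemma 3.3 uses the approximate roots of Abhyankar and Moh [1]. Lemma 5.1 combines a perturbation like that of Hanzon and Jibetean [7] with the principle, present in [6, 8], that one value at infinity accounts for about $d$ critical points. Our examples extend the shape of Examples 5.1 and 5.3 of [5].

Section 2 fixes notation and collects the facts we need. Section 3 proves (2), and Section 4 illustrates it. Section 5 proves (3), and Section 6 lists what remains open.

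## 2. PRELIMINARIES AND NOTATIONS

Let $\mathbb K=\bigcup_{k\ge1}\overline{\mathbb Q}((z^{1/k}))$ be the algebraically closed field of Puiseux series. Its valuation is denoted by $\operatorname{ord}$, with $\operatorname{ord}z=1$. The series with real coefficients form a real closed field $\mathbb K_{\mathbb R}$, in which $z$ is positive and infinitesimal. By the Tarski–Seidenberg principle [3], a first-order statement with real algebraic coefficients holds in $\mathbb R$ if and only if it holds in $\mathbb K_{\mathbb R}$. We refer to this as *transfer*.

**DEFINITION 2.1.** *For $\phi\in\mathbb K$ and $r\in\mathbb Q$, consider the disc $\Delta=\{w\in\mathbb K\mid\operatorname{ord}(w-\phi)\ge r\}$. For $Q\in\mathbb K[w]$, let $\operatorname{ord}_\Delta Q$ be the least order of a coefficient of $Q(\phi+z^r\xi)\in\mathbb K[\xi]$. If $\operatorname{ord}_\Delta Q\ge0$, the reduction of $Q$ on $\Delta$ is the polynomial in $\overline{\mathbb Q}[\xi]$ formed from the constant terms of these coefficients.*

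**LEMMA 2.2.** *If $Q=c\prod_l(w-\omega_l)$ with $c\neq0$, then*

$$\operatorname{ord}_\Delta Q=\operatorname{ord}c+\sum_l\min\{r,\operatorname{ord}(\phi-\omega_l)\}.$$

*If this number is $0$, the degree of the reduction equals the number of roots of $Q$ in $\Delta$, counted with multiplicity.*

*Proof.* By Gauss's lemma, $\operatorname{ord}_\Delta$ is additive on products. Divide each factor $\phi-\omega_l+z^r\xi$ by $z^{\min\{r,\operatorname{ord}(\phi-\omega_l)\}}$. The result reduces to a polynomial of degree one if $\omega_l\in\Delta$, and to a nonzero constant otherwise. $\square$

For an integer $k\ge1$ and a prime $q$, define $U_{k,q}\in\mathbb Q[t]$ by $U_{k,q}(0)=0$ and

$$U_{k,q}'(t)=\begin{cases}t^k-q,&k\text{ odd},\\(t^k-q)(t+1),&k\text{ even}.\end{cases}$$

**LEMMA 2.3.** *The polynomial $U_{k,q}$ has degree $k^+$, and its only global minimizer is $\eta=q^{1/k}$. Its minimum is $-c_1\eta-c_2\eta^2$, where $c_1>0$ and $c_2\ge0$ are rational, and $c_2=0$ for odd $k$.*

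*Proof.* Integration gives $c_1=kq/(k+1)$ and, for even $k$, $c_2=kq/(2k+4)$. For odd $k$, the only real critical point is $\eta$. For even $k$, the local minimizers are $\pm\eta$, and $U_{k,q}(-\eta)=c_1\eta-c_2\eta^2$ is the larger of the two values. $\square$

**LEMMA 2.4.** *Let $c$ be algebraic of degree $N$, and let $q$ be a prime unramified in $\mathbb Q(c)$. Then $\mathbb Q(c,q^{1/k})$ has degree $Nk$. It is generated by $c-\tau q^{1/k}$ for all but finitely many $\tau\in\mathbb Q$.*

*Proof.* The polynomial $t^k-q$ is Eisenstein at every prime of $\mathbb Q(c)$ above $q$. The second claim is the primitive element theorem. $\square$

The next two results are used only in Section 5.

**THEOREM 2.5.** *([13], the case of one constraint.) Let $G$ and $p$ be generic polynomials in $m$ variables, of degrees $d$ and $k$ with $1\le k<d$. The number of solutions $(x,\mu)\in\mathbb C^{m+1}$ of*

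$$p(x)=0,\qquad\nabla G(x)=\mu\nabla p(x)\tag{4}$$

*is*

$$\nu=k\sum_{i=0}^{m-1}(d-1)^i(k-1)^{m-1-i}=k\,\frac{(d-1)^m-(k-1)^m}{d-k}.$$

**THEOREM 2.6.** *(Hilbert's irreducibility theorem; see [12, Chapter 9].) Let $\Phi\in\mathbb Q[u_1,\dots,u_s,T]$ be irreducible, of degree $\nu\ge1$ in $T$. Let $Z\subsetneq\mathbb C^s$ be Zariski-closed. The points $u\in\mathbb Q^s\setminus Z$ for which $\Phi(u,T)$ is irreducible over $\mathbb Q$ of degree $\nu$ are dense in $\mathbb R^s$.*

## 3. MAIN RESULTS

Up to the end of Lemma 3.3, we fix $f\in\mathbb Q[X,Y]$ with a finite unattained infimum. We write $d=\deg f$, which is even, and $N=[\mathbb Q(f^*):\mathbb Q]$.

After a rational linear change of coordinates and multiplication by a positive rational number, $f$ is monic of degree $d$ in $Y$. It then attains its minimum on every strip $|x|\le R$. The function $x\mapsto\min_yf(x,y)$ is semialgebraic, so it tends to $f^*$ at $+\infty$ or at $-\infty$. Replacing $X$ by $-X$ if necessary, we assume the former.

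Put

$$F(w):=f(1/z,w/z)=z^{-d}\prod_{l=1}^d(w-\omega_l).$$

Since $z^dF\in\mathbb Q[z][w]$ is monic, every root satisfies $\operatorname{ord}\omega_l\ge0$.

**LEMMA 3.1.** *There exist a rational $r>0$ and a finite sum $\phi=\sum_{0\le s<r}c_sz^s\in\mathbb K_{\mathbb R}$ such that*

$$\sum_{l=1}^d\min\{r,\operatorname{ord}(\phi-\omega_l)\}=d.\tag{5}$$

*Moreover, they can be chosen so that the reduction $P$ of $F$ on the corresponding disc has even degree $e\ge2$, and $P(\xi_0)=f^*$, $P'(\xi_0)=0$ for some $\xi_0$.*

*Proof.* By transfer, $f(1/z,Y)$ has a minimizer $y_0\in\mathbb K_{\mathbb R}$, and $f(1/z,y_0)-f^*$ is infinitesimal. Let $w_0=zy_0$. Then $\operatorname{ord}F(w_0)\ge0$, that is, $\sum_l\operatorname{ord}(w_0-\omega_l)\ge d$. In particular $\operatorname{ord}w_0\ge0$.

The function $s\mapsto\sum_l\min\{s,\operatorname{ord}(w_0-\omega_l)\}$ is continuous, nondecreasing and piecewise linear with rational data. It vanishes at $0$ and is at least $d$ for large $s$. Let $r$ be the first point where it equals $d$. Its slope just to the left of $r$ is positive, and is the number $e$ of roots with $\operatorname{ord}(w_0-\omega_l)\ge r$.

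Let $\phi$ be the part of $w_0$ with exponents less than $r$. Then (5) holds, and $\deg P=e\ge1$ by Lemma 2.2.

For real algebraic $\xi$, transfer gives $F(\phi+z^r\xi)\ge f^*$. Thus the real polynomial $P$ satisfies $P\ge f^*$ on $\mathbb R$. Equality holds at the coefficient $\xi_0$ of $z^r$ in $w_0$. Hence $e$ is even and $P'(\xi_0)=0$. $\square$

The group $\operatorname{Gal}(\overline{\mathbb Q}/\mathbb Q)$ acts on $\mathbb K$ through the coefficients. Let $\mathcal G$ be the group generated by these automorphisms and by

$$\theta:\ \sum c_sz^s\longmapsto\sum c_s\exp(2\pi\sqrt{-1}\,s)\,z^s.$$

This group preserves $\operatorname{ord}$ and fixes $F$, so it permutes the $\omega_l$.

Distinct elements of the orbit $\mathcal G\phi$ differ in a term of exponent less than $r$. The discs with parameter $r$ around them are therefore disjoint, and each contains $e$ roots. Denote the orbit by $\phi_1=\phi,\dots,\phi_\rho$, the discs by $\Delta_i$, and the reduction of $F$ on $\Delta_i$ by $P_i$. Equation (5) holds for every $\phi_i$, and

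$$\rho e\le d.$$

By transitivity, the number

$$\sigma:=r+\sum_{j\ne i}\operatorname{ord}(\phi_i-\phi_j)$$

does not depend on $i$. The roots in $\bigcup_j\Delta_j$ contribute exactly $e\sigma$ to (5), and the other roots contribute nonnegative amounts. Therefore

$$e\sigma\le d,\quad\text{with equality if }\rho e=d.\tag{6}$$

**LEMMA 3.2.** *Suppose $\rho e<d$. Then either $N<d/2$, or $N=ab$ for positive integers $a,b$ with $(a+1)b^+\le d$.*

*Proof.* The Galois group permutes the $P_i$, so every conjugate of $f^*$ is a critical value of some $P_i$. Put $\zeta=\exp(2\pi\sqrt{-1}\,r)$. If $\theta\phi_i=\phi_j$, applying $\theta$ to the coefficients of $F(\phi_i+z^r\xi)$ gives

$$P_j(\zeta\xi)=P_i(\xi).\tag{7}$$

We distinguish three cases.

*Case 1: some exponent of $\phi$ is not an integer.* Then $\theta$ fixes no $\phi_i$. By (7), the set of critical values of $P_i$ is constant along each $\theta$-orbit. There are at most $\rho/2$ such orbits, so $N\le\rho(e-1)/2<d/2$.

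*Case 2: all exponents of $\phi$ are integers, but $r$ is not.* Then $\theta$ fixes every $\phi_i$, and $\zeta$ has order $k\ge2$. By (7), $P_i(\xi)=Q_i(\xi^k)$ with $\deg Q_i=e/k$. Every critical value of $P_i$ is either $Q_i(0)$ or a critical value of $Q_i$. Hence $N\le\rho e/k<d/2$.

*Case 3: $r$ and all exponents of $\phi$ are integers.* Then $\sigma$ is an integer. We first show that $\sigma>\rho$. Define

$$V(w)=\sum_{i=1}^\rho\min\{r,\operatorname{ord}(w-\phi_i)\}.$$

Given $w$, choose $j$ so that $\operatorname{ord}(w-\phi_j)$ is largest. The ultrametric inequality gives $\operatorname{ord}(w-\phi_i)\le\operatorname{ord}(\phi_j-\phi_i)$ for $i\ne j$. Thus $V(w)\le\sigma$, and the inequality is strict when $w\notin\bigcup_i\Delta_i$.

Since $\rho e<d$, some root lies outside this union. Summing (5) over the orbit gives

$$\rho d=\sum_{l=1}^dV(\omega_l)<\sigma d.$$

Hence $\sigma\ge\rho+1$, and (6) yields

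$$(\rho+1)e\le d.\tag{8}$$

Let $K$ be the number field generated by the coefficients of $\phi$. Since $\theta$ fixes every $\phi_i$, we have $[K:\mathbb Q]=\rho$. Also $P\in K[\xi]$, so $k:=[K(\xi_0):K]\le e-1$. As $f^*=P(\xi_0)$ lies in $K(\xi_0)$, its degree $N$ divides $\rho k$.

Write $N=ab$ with $a\mid\rho$ and $b\mid k$. Because $e$ is even and $b<e$, we have $b^+\le e$. Now (8) gives $(a+1)b^+\le d$. $\square$

When $\rho e=d$, inequality (8) fails. The next lemma shows that $f$ is then a composite polynomial, which forces $N$ to be small.

**LEMMA 3.3.** *Suppose $\rho e=d$. Then $f=R(h)$ with $h\in\mathbb Q[X,Y]$ and $R\in\mathbb Q[T]$ of degree $e$. Moreover, $N<d/2$.*

*Proof.* By (6), $\sigma=\rho$. Let $\mathcal B$ be the ring of all $Q\in\mathbb K[w]$ with $\operatorname{ord}_{\Delta_i}Q\ge0$ for every $i$. It contains $F$. Call a polynomial *adapted* if it has the form

$$H=z^{-\rho}\prod_{i=1}^\rho(w-\psi_i),\qquad\psi_i\in\Delta_i.$$

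By Lemma 2.2, such an $H$ has $\operatorname{ord}_{\Delta_i}H=\sigma-\rho=0$, and each of its reductions has degree one.

*Step 1: expansion in powers of an adapted $H$.* Consider the Lagrange polynomials

$$L_i=\prod_{j\ne i}\frac{w-\psi_j}{\psi_i-\psi_j}.$$

On $\Delta_i$, the reduction of $L_i$ is $1$. For $k\ne i$,

$$\operatorname{ord}_{\Delta_k}L_i=\big(\sigma-\operatorname{ord}(\phi_k-\phi_i)\big)-(\sigma-r)>0.$$

Let $Q\in\mathcal B$, and write $Q=Q_1H+A$ with $\deg A<\rho$. Then $A=\sum_iQ(\psi_i)L_i$ and $\operatorname{ord}Q(\psi_i)\ge0$. So $A\in\mathcal B$, and all reductions of $A$ are constant. Additivity of $\operatorname{ord}_{\Delta_i}$ gives $Q_1\in\mathcal B$.

Repeated division and comparison of leading coefficients now give

$$F=H^e+A_1H^{e-1}+\dots+A_e,\tag{9}$$

where each $A_j\in\mathcal B$ has degree less than $\rho$ and constant reductions.

*Step 2: choice of $H$.* Choose an adapted $H$ for which $\deg(F-H^e)$ is least. We claim that $A_1=0$.

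Otherwise, put $\widetilde H=H+A_1/e$. It has the same leading term as $H$, and its reductions have degree one. By Lemma 2.2 it has a root in each $\Delta_i$, so it is adapted. We have

$$F-\widetilde H^e=\sum_{j=2}^e\Big(A_j-\binom ej(A_1/e)^j\Big)H^{e-j}.$$

Every term on the right has degree less than $\deg A_1+(e-1)\rho=\deg(F-H^e)$. This contradicts the choice of $H$.

Identify $X$ with $1/z$ and put $h(Y)=H(zY)$. Then $h$ is monic of degree $\rho$ in $Y$, and $\deg_Y(f-h^e)<d-\rho$. Compare the coefficients of $Y^{d-1},\dots,Y^{d-\rho}$ in turn. This expresses each coefficient of $h$ as a polynomial over $\mathbb Q$ in the coefficients of $f\in\mathbb Q[X][Y]$. Thus $h\in\mathbb Q[X,Y]$. Division by $h$ stays within $\mathbb Q[X][Y]$, so also $a_j:=A_j(zY)\in\mathbb Q[X,Y]$.

*Step 3: each $a_j$ is constant.* Let $c_i\in\overline{\mathbb Q}$ be the reduction of $A_j$ on $\Delta_i$, and fix $t\in\overline{\mathbb Q}$. The reduction of $F-t$ on $\Delta_i$ has degree $e$. So $F-t$ has $e$ roots in each disc, and these are all its roots.

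Consider multiplication by $a_j$ on the free $\overline{\mathbb Q}[X]$-module $\overline{\mathbb Q}[X,Y]/(f-t)$. Its characteristic polynomial is

$$\prod_{F(\omega)=t}\big(T-A_j(\omega)\big),$$

with roots counted with multiplicity. Its coefficients are polynomials in $X=1/z$ of nonnegative order, hence constants. Taking constant terms shows that it equals $\prod_i(T-c_i)^e$.

By the Cayley–Hamilton theorem, $\prod_i(a_j-c_i)^e$ vanishes on the curve $f=t$. Since $t$ is arbitrary, this product is zero. Hence $a_j$ is constant, and (9) reads $f=R(h)$ with $R\in\mathbb Q[T]$ of degree $e$.

*Step 4: the bound on $N$.* The polynomial $P$ is $R$ composed with a polynomial of degree one. Thus $f^*$ is a critical value of $R$, and $N\le e-1$. If $\rho=1$, then $h$ takes every real value, and $f=R(h)$ attains its infimum. So $\rho\ge2$ and $N<e\le d/2$. $\square$

We now construct examples that meet these bounds.

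**LEMMA 3.4.** *Let $a,b\ge1$, and let $q$ be a prime not dividing $2a$. The polynomial*

$$f=U_{a,2}(X)+U_{b,q}\big((X^a-2)Y\big)$$

*has degree $(a+1)b^+$. Its infimum is finite, is not attained, and has algebraic degree $ab$.*

*Proof.* The degree is as stated because $a^+<2(a+1)$. Put $\eta_1=2^{1/a}$ and $\eta_2=q^{1/b}$. By Lemma 2.3,

$$f\ge U_{a,2}(\eta_1)+U_{b,q}(\eta_2).$$

Equality would require both $x=\eta_1$ and $(x^a-2)y=\eta_2$, which is impossible. The bound is approached by letting $x\to\eta_1$ with $y=\eta_2/(x^a-2)$. So it equals $f^*$.

Thus $-f^*$ is a nonnegative rational combination of $\eta_1,\eta_1^2,\eta_2,\eta_2^2$, with positive coefficients on $\eta_1$ and $\eta_2$. An embedding of $\mathbb Q(\eta_1,\eta_2)$ into $\mathbb C$ multiplies each $\eta_i$ by a root of unity. Unless both roots of unity are $1$, it strictly lowers the real part of $-f^*$. Therefore $\mathbb Q(f^*)=\mathbb Q(\eta_1,\eta_2)$.

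The prime $q$ does not divide the discriminant of $X^a-2$, so it is unramified in $\mathbb Q(\eta_1)$. By Lemma 2.4, $\mathbb Q(\eta_1,\eta_2)$ has degree $ab$. $\square$

**THEOREM 3.5.** *For positive integers $N$ and $d$, the following conditions are equivalent:*

(i) *Some $f\in\mathbb Q[X,Y]$ of degree at most $d$ has a finite unattained infimum of algebraic degree $N$.*

(ii) *There are positive integers $a,b$ with $N=ab$ and $(a+1)b^+\le d$.*

*Proof.* Lemma 3.4 shows that (ii) implies (i). For the converse we may assume $d=\deg f$, which is even. By Lemmas 3.2 and 3.3, either (ii) holds or $N<d/2$. In the latter case $2(N+1)\le d$, so (ii) holds with $a=N$ and $b=1$. $\square$

**COROLLARY 3.6.** *For even $d\ge4$,*

$$\alpha_2(d)=\max_{\substack{2\le e\le d/2\\ e\text{ even}}}(e-1)\big(\lfloor d/e\rfloor-1\big)\ \le\ (\sqrt d-1)^2,$$

*with equality on the right exactly when $d$ is a square. In particular, $\varepsilon_2(d)\ge2/(\sqrt d+1)$.*

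*Proof.* For fixed $b^+=e$, the best choice in Theorem 3.5 is $b=e-1$ and $a=\lfloor d/e\rfloor-1$. Also

$$(e-1)(d/e-1)=d+1-e-d/e\le(\sqrt d-1)^2,$$

with equality only at $e=\sqrt d$. An even square has an even square root. $\square$

## 4. NUMERICAL RESULTS

All values in this section are exact consequences of Theorem 3.5. Table 1 compares $\alpha_2(d)$ with the bound of [5].

| $d$ | 4 | 6 | 8 | 10 | 12 | 14 | 16 | 18 | 20 | 36 | 100 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $d-1$ | 3 | 5 | 7 | 9 | 11 | 13 | 15 | 17 | 19 | 35 | 99 |
| $\alpha_2(d)$ | 1 | 2 | 3 | 4 | 6 | 6 | 9 | 10 | 12 | 25 | 81 |

*Table 1: The largest algebraic degree of an unattained infimum in two variables.*

**EXAMPLE 4.1.** *Let $d=4$.* Since $\alpha_2(4)=1$, a quartic in $\mathbb Q[X,Y]$ with a finite irrational infimum always has a minimizer.

**EXAMPLE 4.2.** *Let*

$$f=X^4-8X+(X^3-2)^4Y^4-20(X^3-2)Y.$$

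This is four times the polynomial of Lemma 3.4 with $a=b=3$ and $q=5$. It has degree $16$. Its infimum $-6\sqrt[3]2-15\sqrt[3]5$ is not attained and has algebraic degree $9$.

For $d=16$ the possible algebraic degrees are $1,\dots,7$ and $9$. Algebraic degree $8$ first occurs at $d=18$.

**EXAMPLE 4.3.** *Let $N$ be prime.* Formula (2) gives $2N+2$, about twice what the bound $N\le d-1$ would allow. For instance, algebraic degree $79$ requires $d\ge160$, whereas algebraic degree $81$ occurs at $d=100$.

## 5. ANY NUMBER OF VARIABLES

Throughout this section, $n\ge2$ and $d\ge4$ is even.

**LEMMA 5.1.** *If $f\in\mathbb Q[X_1,\dots,X_n]$ has degree at most $d$ and a finite unattained infimum, then*

$$[\mathbb Q(f^*):\mathbb Q]\le\frac{(d-1)^n}{d+2}.$$

*Proof.* Put $S=\sum_iX_i^d$. For real $\lambda>0$, the polynomial $f+\lambda S$ has a global minimizer. By transfer, $f+zS$ has a global minimizer $x\in\mathbb K_{\mathbb R}^n$. It satisfies

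$$\nabla f(x)=-z\nabla S(x).\tag{10}$$

The resultant of the degree $d-1$ parts of the partial derivatives of $f+zS$ is a polynomial in $z$. It is nonzero, because its leading coefficient is the resultant of the forms $dX_i^{d-1}$. By Bézout's theorem, (10) has at most $(d-1)^n$ solutions. Hence the field $L=\mathbb Q(z)(x)$ satisfies $[L:\mathbb Q(z)]\le(d-1)^n$.

For every $v\in\mathbb Q^n$ we have $f^*\le f(x)\le f(v)+zS(v)$. So $f(x)-f^*$ is infinitesimal. Some coordinate of $x$ has negative order, since otherwise the constant term of $x$ would minimize $f$.

The restriction of $\operatorname{ord}$ to $L$ is discrete. Let $\ell$ be its ramification index over $\mathbb Q(z)$, and let $\kappa\subset\mathbb R$ be its residue field. Then $f^*\in\kappa$, so

$$\ell\,[\mathbb Q(f^*):\mathbb Q]\le\ell\,[\kappa:\mathbb Q]\le[L:\mathbb Q(z)]\le(d-1)^n.$$

It remains to prove $\ell\ge d+2$. Identify the completion of $L$ with $\kappa((t))\subset\mathbb R((t))$, compatibly with the residue map. Then $z$ has $t$-order $\ell$. The least $t$-order of a coordinate of $x$ is $-j$ for some integer $j\ge1$. The coefficients are real and $d$ is even, so $S(x)$ has $t$-order $-jd$.

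By (10),

$$\frac{\mathrm d}{\mathrm dt}f(x)=-z\,\frac{\mathrm d}{\mathrm dt}S(x).$$

The series $f(x)-f^*$ has positive order. This identity shows that it is nonzero and has order exactly $\ell-jd$.

By the Tarski–Seidenberg principle, $f-f^*$ is nonnegative over every ordered extension of $\mathbb R$. The field $\mathbb R((t))$ has one ordering with $t>0$ and one with $t<0$. A series that is positive in both has even order. Hence $\ell-jd\ge2$. $\square$

For the lower bound, we turn a constrained minimum into an unattained infimum. We first need a constrained minimum of full algebraic degree.

**LEMMA 5.2.** *Let $m\ge1$ and $1\le k<d$, and let $\nu$ be as in Theorem 2.5. There exist $G,p\in\mathbb Q[X_1,\dots,X_m]$, of degrees at most $d$ and $k$, such that:*

(i) *$G(x)\to+\infty$ as $\|x\|\to\infty$, and $\nabla p$ does not vanish on $\{p=0\}$;*

(ii) *$c:=\min\{G(x)\mid p(x)\ge0\}$ exists and is attained only at points where $p=0$;*

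(iii) *$c$ has algebraic degree $\nu$.*

*Proof.* Let $u=(u_1,\dots,u_s)$ list the coefficients of $G$ and $p$, where $u_i$ is the coefficient of $X_i$ in $G$ for $i\le m$. Let $I$ be the variety of all $(u,x,\mu)$ satisfying (4). These equations can be solved for $u_1,\dots,u_m$ and the constant term of $p$. So $I$ is an affine space of dimension $s$ over $\mathbb Q$. By Theorem 2.5, $[\mathbb Q(I):\mathbb Q(u)]=\nu$.

We claim that $G(x)$ generates this extension. For $i\le m$, the derivation $\partial/\partial u_i$ extends uniquely to a derivation $D_i$ of $\mathbb Q(I)$, which preserves every intermediate field. From $p(x)=0$ we get $\nabla p(x)\cdot D_ix=0$. Therefore

$$D_i\big(G(x)\big)=x_i+\mu\,\nabla p(x)\cdot D_ix=x_i.$$

So $\mathbb Q(u,G(x))$ contains every $x_i$. It also contains $\mu=\partial_1G(x)/\partial_1p(x)$, which proves the claim. Consequently there is an irreducible $\Phi\in\mathbb Q[u,T]$, of degree $\nu$ in $T$, with $\Phi(u,G(x))=0$ on all of $I$.

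Now let $(G,p)$ range over a small real neighborhood of $(\sum_iX_i^d,\ X_1-1)$ in the coefficient space. Throughout this neighborhood:

- $x\cdot\nabla G(x)\ge\gamma\|x\|^d$ for $\|x\|\ge1/2$, with a fixed $\gamma>0$;
- $p<0$ on the ball $\|x\|\le1/2$, and $p(2,0,\dots,0)>0$.

Thus $G$ tends to $+\infty$ at infinity and has no critical point in the nonempty set $\{p\ge0\}$. This gives (ii).

The coefficient vectors for which $p$ has a singular zero lie in a proper Zariski-closed set $Z$. By Theorem 2.6, the neighborhood contains a rational $u\notin Z$ such that $\Phi(u,T)$ is irreducible of degree $\nu$. For this choice (i) holds. Every constrained minimizer satisfies (4) for some $\mu$, by Lagrange's rule. Hence $\Phi(u,c)=0$, which gives (iii). $\square$

**LEMMA 5.3.** *Let $e\ge2$ be even and $k\ge1$, with $e(k+2)\le d$. Then*

$$\alpha_n(d)\ge(e-1)\,k\,\frac{(d-1)^{n-1}-(k-1)^{n-1}}{d-k}.$$

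*Proof.* Take $G,p,c$ from Lemma 5.2 with $m=n-1$. Let $q$ be a prime unramified in $\mathbb Q(c)$, and put $U(t)=U_{e-1,q}(t)=t^e/e-qt$. Its minimum $U^*$ is a negative rational multiple of its minimizer $\eta=q^{1/(e-1)}$. Also $U(t)\ge0$ for $t\le0$.

Let $\tau>0$ be rational and so large that $c+\tau U^*<\min G$. Define

$$f=G(X_1,\dots,X_{n-1})+\tau\,U\big(p(X_1,\dots,X_{n-1})\,X_n^2\big).$$

Then $\deg f\le d$. Write a point of $\mathbb R^n$ as $(x,y)$ with $y\in\mathbb R$.

- If $p(x)\le0$, then $f(x,y)\ge\min G>c+\tau U^*$.
- If $p(x)>0$, then $f(x,y)\ge G(x)+\tau U^*>c+\tau U^*$. The first inequality is an equality for $y^2=\eta/p(x)$.

Since $\nabla p\ne0$ on $\{p=0\}$, a constrained minimizer of $G$ is a limit of points with $p>0$. Thus $f^*=c+\tau U^*$, and it is not attained. By Lemma 2.4, it has algebraic degree $(e-1)\nu$ for all but finitely many $\tau$. $\square$

**THEOREM 5.4.** *For all $n\ge2$ and even $d\ge4$,*

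$$\frac3{d+2}\le\varepsilon_n(d)\le\min\Big\{\frac23,\ 9\,d^{-1+1/n}\Big\}.$$

*Moreover,*

$$\frac2{\sqrt d+1}\le\varepsilon_2(d)\le\frac9{\sqrt d},\qquad\text{and}\qquad\frac3{d+2}\le\varepsilon_n(d)\le\frac{18}d\quad\text{if }n\ge\log_2d.$$

*Proof.* The bound $3/(d+2)$ is Lemma 5.1.

For the bound $2/3$, start from $\alpha_2(d)\ge d/2-1$. Given an example $f$ in $n$ variables, add $\tau U_{d-1,q}(X_{n+1})$ with $\tau>0$ rational. The infimum remains finite and unattained. By Lemma 2.4, suitable $q$ and $\tau$ multiply its algebraic degree by $d-1$. Hence

$$\alpha_n(d)\ge(d/2-1)(d-1)^{n-2}\ge\tfrac13(d-1)^{n-1}.$$

Next we show that, for every even $e\ge2$,

$$\varepsilon_n(d)\le\frac{4e}d+e^{1-n}.\tag{11}$$

This is trivial if $d<3e$. Otherwise take $k=\lfloor d/e\rfloor-2\ge1$ in Lemma 5.3. It gives

$$1-\varepsilon_n(d)\ge\Big(1-\frac{d-ek}{d-k}\Big)\Big(1-\Big(\frac{k-1}{d-1}\Big)^{n-1}\Big).$$

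Since $d$ and $e$ are even, $d-ek\le3e-2\le4(e-1)$. Also $d-k\ge d(e-1)/e$ and $(k-1)/(d-1)\le1/e$. These three estimates give (11).

Let $e$ be the least even integer with $e\ge d^{1/n}$. Then $e\le2d^{1/n}$, so (11) yields $\varepsilon_n(d)\le9d^{-1+1/n}$.

The final assertions follow from Corollary 3.6 and from $d^{1/n}\le2$ for $n\ge\log_2d$. $\square$

**EXAMPLE 5.5.** *Let $n=3$ and $d=100$.* Adding one variable to an optimal two-variable example gives algebraic degree $81\cdot99=8019$. Lemma 5.3 with $e=4$ and $k=23$ gives $8349$. With Lemma 5.1 we obtain $8349\le\alpha_3(100)\le9512$, compared with $(d-1)^2=9801$.

**REMARK 5.6.** For $d\ge6$, taking $e=2$ and $k=d/2-2$ in Lemma 5.3 gives

$$(1-2^{1-n})\,\frac{d-4}{d+4}\ \le\ \frac{\alpha_n(d)}{(d-1)^{n-1}}\ \le\ \frac{d-1}{d+2}.$$

## 6. CONCLUSIONS

We have determined every algebraic degree that a finite unattained infimum can have in two variables. In any number $n\ge2$ of variables, the bound $(d-1)^{n-1}$ coming from [5] is asymptotically optimal as $d\to\infty$. The possible relative saving has order $d^{-1/2}$ for $n=2$ and order $d^{-1}$ for $n\ge\log_2d$.

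Two questions remain open. For fixed $n\ge3$, we know only that the order of $\varepsilon_n(d)$ lies between $d^{-1}$ and $d^{-1+1/n}$. For fixed $d\ge6$ and $n\to\infty$, Remark 5.6 leaves a gap between $3/(d+2)$ and $8/(d+4)$.

## 7. REFERENCES

[1] S. S. Abhyankar and T. T. Moh. Newton–Puiseux expansion and generalized Tschirnhausen transformation I. *J. Reine Angew. Math.*, 260:47–83, 1973.

[2] J. Berthomieu, A. Ferguson, and M. Safey El Din. On the computation of asymptotic critical values of polynomial maps and applications. arXiv:2104.00913, 2021.

[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] L. R. G. Dias and M. Tibăr. Detecting bifurcation values at infinity of real polynomials. arXiv:1403.6624, 2014.

[5] F. Guo, M. Safey El Din, and L. Zhi. Global optimization of polynomials using generalized critical values and sums of squares. In *Proc. ISSAC 2010*. ACM, 2010.

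[6] J. Gwoździewicz and A. Płoski. Formulae for the singularities at infinity of plane algebraic curves. *Univ. Iagel. Acta Math.*, 39:109–133, 2001.

[7] B. Hanzon and D. Jibetean. Global minimization of a multivariate polynomial using matrix methods. *J. Global Optim.*, 27:1–23, 2003.

[8] Z. Jelonek and K. Kurdyka. On asymptotic critical values of a complex polynomial. *J. Reine Angew. Math.*, 565:1–11, 2003.

[9] Z. Jelonek and M. Tibăr. Bifurcation locus and branches at infinity of a polynomial $f:\mathbb C^2\to\mathbb C$. arXiv:1401.6544, 2014.

[10] Z. Jelonek and M. Tibăr. Detecting asymptotic non-regular values by polar curves. arXiv:1504.03423, 2015.

[11] T.-C. Kuo and Y.-C. Lu. On analytic function germs of two complex variables. *Topology*, 16:299–310, 1977.

[12] S. Lang. *Fundamentals of Diophantine Geometry*. Springer, 1983.

[13] J. Nie and K. Ranestad. Algebraic degree of polynomial optimization. *SIAM J. Optim.*, 20(1):485–502, 2009.
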